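# Instance-Optimal Certified Robustness of Bagging against Data Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A data poisoning attacker tries to change a prediction by editing the training dataset. Jia, Cao and Gong proved that bagging, with subsamples of size $k$ from $n$ examples, withstands a number of edits determined by its two largest label probabilities. That number is at most $(\ln 2)n/k$. We show that the best certificate for a given learner and dataset is determined instead by the margin that bagging retains when clean examples are deleted. This yields the exact black-box certificate of the majority vote and a larger, unimprovable certificate for a filtered vote. Both dominate the earlier bound, and the second reaches order $n/\sqrt k$ for learners on which label probabilities can certify only $O(n/k)$. We also give a Monte Carlo algorithm that certifies $r$ edits with $(1-2r/n)^{-k}\,\mathrm{poly}(2+kr/n)$ base classifiers whenever the retained margin is at least a constant. This ensemble size is optimal up to the polynomial factor, instance by instance.

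## 1 Introduction

An attacker who can modify, delete or insert a few training examples may control what a model predicts. A *certified defense* proves that the prediction for a testing example survives every attack with at most $r$ such edits. The number $r$ is called the *certified poisoning size*.

The leading defenses for arbitrary learners and unrestricted poisoned examples are ensembles. Jia et al. (2021) certified bagging (Breiman, 1996), and Levine and Feizi (2021) certified a vote over disjoint parts of the dataset. Finite aggregation (Wang et al., 2022) and run-off election (Rezaei et al., 2023) sharpened these guarantees.

Two limitations remain. First, these certificates fail once most base classifiers have seen a poisoned example. If each base classifier uses $k$ of the $n$ examples, this takes $O(n/k)$ edits. Second, the bound of Jia et al. is tight only for the worst learner with the given label probabilities. It does not say what can be certified for the learner actually in use.

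We address both through the *deletion margin* $\Delta_d$, the smallest lead that bagging's label keeps after at most $d$ clean examples are deleted. Our first result gives two certificates. One is exact for the unchanged majority vote. The other says that a *filtered vote* withstands $r$ arbitrary edits whenever $\Delta_{2r}>0$. Our second result shows that both are tight on every instance.

The main difficulty is computational, since $\Delta_d$ is a minimum over more than $\binom nd$ datasets. We show that it can be estimated inside small random pools of examples. Let $d_\gamma$ be the largest $d$ with $\Delta_d\ge\gamma$, for a fixed $\gamma>0$. When $N\to\infty$ and $\ln N=o(\min\{k,n/k\})$, our algorithm uses $N$ base classifiers to certify

$$
r=\Big\lfloor \tfrac12\min\Big\{d_\gamma,\ (1-o(1))\frac nk\ln N\Big\}\Big\rfloor. \tag{1}
$$

The first term is optimal apart from the slack $\gamma$. The second is optimal including its constant. Thus even a 60–40 vote can support a certificate that is an unbounded multiple of $n/k$.

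In summary:

- We determine the optimal certified poisoning size of each instance, for the majority vote and for a filtered vote.
- We compute the certificates at an aggregation cost that depends on $n$, $k$ and $r$ only through $kr/n$.
- We prove a nearly matching lower bound on the number of base classifiers.

The proofs are in the appendices.

## 2 Certified Robustness of Bagging

Let $\mathcal D$ be a multiset of $n$ examples from an infinite domain, and let $\mathcal A$ be any deterministic or randomized learner with $c\ge2$ labels. Fix a testing example $\mathbf x$. We write $\mathcal A(\omega,\mathbf x)$ for the label predicted after training on the list $\omega$.

**Data poisoning attacks:** With $r$ edits, the attacker can produce any member of

$$
B(\mathcal D,r)=\{\mathcal D':\ |\mathcal D\setminus\mathcal D'|\le r,\ |\mathcal D'\setminus\mathcal D|\le r\}.
$$

This is the threat model of Jia et al.

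**Bagging:** A subsample of a dataset $S$ is a list of $k$ independent uniform draws from $S$. Let $p_j(S)$ be the probability that $\mathcal A$, trained on such a subsample, predicts $j$. Define

$$
G_{lj}(S)=p_l(S)-p_j(S),\qquad G_l(S)=\min_{j\ne l}G_{lj}(S),\qquad G_l(\emptyset)=-1.
$$

The majority vote is $h(S,\mathbf x)=\arg\max_jp_j(S)$. To certify label $l$ at size $r$, Theorem 1 of Jia et al. requires, through its constraint at $n'=n$, that

$$
G_l(\mathcal D)>2-2(1-r/n)^k. \tag{2}
$$

**Deletion margin and filtered vote:** Define

$$
\Delta_d(\mathcal D,l)=\min\{G_l(S):\ S\subseteq\mathcal D,\ |S|\ge|\mathcal D|-d\}.
$$

A dataset $\mathcal D'$ *supports* $l$ if some $T\subseteq\mathcal D'$ with $|T|\ge|\mathcal D'|-r$ has $\Delta_r(T,l)>0$. We will see that at most one label is supported. The filtered vote $h_r(\mathcal D',\mathbf x)$ returns that label, or $h(\mathcal D',\mathbf x)$ if there is none. This rule applies the resilience principle of Steinhardt et al. (2018) to bagging.

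**Theorem 1 (Certified Poisoning Size).** *Let $1\le r<n$.*

*(a) We have $h(\mathcal D',\mathbf x)=l$ for all $\mathcal D'\in B(\mathcal D,r)$ if*

$$
1+G_l(S)>(1+r/|S|)^k\quad\text{for all }S\subseteq\mathcal D\text{ with }|S|\ge n-r. \tag{3}
$$

*(b) We have $h_r(\mathcal D',\mathbf x)=l$ for all $\mathcal D'\in B(\mathcal D,r)$ if*

$$
\Delta_{2r}(\mathcal D,l)>0. \tag{4}
$$

*(c) Condition (2) implies (3), and (3) implies (4).*

Call $\mathcal A^*$ an *extension* of $\mathcal A$ if the two agree on every subsample of $\mathcal D$. No amount of training on such subsamples distinguishes them.

**Theorem 2 (Tightness on Every Instance).** *Fix any $\mathcal A,\mathcal D,\mathbf x,l$ and $1\le r<n$.*

*(a) If (3) fails, then for some extension and some $\mathcal D'\in B(\mathcal D,r)$, label $l$ loses or ties the majority vote.*

*(b) Let $\mathcal H$ be any rule that has the guarantee of Theorem 1(b) for all learners and datasets. Suppose some $S\subseteq\mathcal D$ with $|S|\ge n-2r$ has $G_j(S)>0$ for a label $j\ne l$. Then, for some extension, $\mathcal H$ predicts $j$ on some $\mathcal D'\in B(\mathcal D,r)$.*

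**Remark 1:** Ties aside, the hypothesis of Theorem 2(b) is the negation of (4). So no rule keeps our guarantee and certifies bagging's label on a further instance from its subsamples.

**Remark 2:** At a fixed gap $\Delta<1$, label probabilities alone certify only $O(n/k)$ edits, whatever the voting rule. To see this, take two labels and two datasets of size $n$ that share $n-2r$ examples, where $\theta=(1-2r/n)^k\le1-\Delta$. Let the learner toss a fair coin on subsamples of the shared part. On the other subsamples of dataset $i\in\{1,2\}$, let it favor label $i$ by $\Delta/(1-\theta)$. The datasets have gap $\Delta$ for opposite labels, and some dataset is within $r$ edits of both.

## 3 Computing the Certified Poisoning Size

We replace the search over subsets of $\mathcal D$ by a search over subsets of a small pool. The parameters $q,t,M,b,N_0,K$ are specified in Appendix C. They are fixed in advance and are not recomputed from a poisoned dataset.

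**Training in a pool:** A *block* is a list of $q$ independent uniform draws from the training dataset. A *pool* consists of $M$ independent blocks. We train $N_0$ base classifiers in each pool. Each of them independently picks $t$ distinct blocks at random, shuffles their $tq\ge k$ entries, and trains on the first $k$.

**Scoring a testing example:** For $T\subseteq[M]$, consider the base classifiers whose blocks all lie in $T$. Let $\hat U_{lj}(T)$ be the fraction of them that vote $l$ minus the fraction that vote $j$, or $0$ if there are none. Set

$$
\hat V_{lj}=\min_{|R|\le2b}\hat U_{lj}([M]\setminus R),\qquad
\hat W_{lj}=\max_{|R|\le b}\ \min_{|R'|\le b}\hat U_{lj}\big([M]\setminus(R\cup R')\big).
$$

The first score estimates the deletion margin, and the second implements the filtered vote. The same base classifiers serve the whole testing set $\mathcal D_e$.

> **Algorithm 1: CERTIFY**
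>
> **Input:** $\mathcal A$, a training dataset, $\mathcal D_e$, and the parameters for a deletion budget $d$, tolerance $\gamma$ and error probability $\alpha$.
>
> 1. Draw $K$ independent pools and train their $N=KN_0$ base classifiers.
> 2. For each $\mathbf x\in\mathcal D_e$:
>    - Average $\hat V_{lj}$ and $\hat W_{lj}$ over the pools to obtain $\bar V_{lj}$ and $\bar W_{lj}$.
>    - Predict $\arg\max_l\min_{j\ne l}\bar W_{lj}$.
>    - Set $\hat\Delta(l)=\min_{j\ne l}\bar V_{lj}$. Certify $l$ at size $\lfloor d/2\rfloor$ if $\hat\Delta(l)\ge2\gamma$.

**Theorem 3 (Guarantee of CERTIFY).** *There is an absolute constant $C$ such that the following holds. Let $\gamma,\alpha\in(0,1)$, $1\le d\le n/4$ and $k\sqrt d\le\gamma n/C$. Put $L=\lceil C(2+kd/n)/\gamma\rceil$. Then CERTIFY trains*

$$
N\le(1-d/n)^{-k}\,L^{O(1)}\ln(c|\mathcal D_e|/\alpha)
$$

*base classifiers, and aggregates their votes in time $c^2\exp(L^{O(1)})\ln(c|\mathcal D_e|/\alpha)$ per testing example. Moreover:*

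*(a) On $\mathcal D$, with probability at least $1-\alpha$, we have $|\hat\Delta(l)-\Delta_d(\mathcal D,l)|\le\gamma$ for all $\mathbf x\in\mathcal D_e$ and all $l$.*

*(b) On any fixed $\mathcal D'\in B(\mathcal D,\lfloor d/2\rfloor)$, with probability at least $1-\alpha$, it predicts $l$ for every $\mathbf x\in\mathcal D_e$ and $l$ with $\Delta_d(\mathcal D,l)\ge\gamma$.*

Hence, with probability at least $1-\alpha$, every issued certificate is valid in the sense of (b), and every example with $\Delta_d\ge3\gamma$ receives one. For bounded $kd/n$ and fixed $\gamma$, the assumption on $k\sqrt d$ asks only that $k/n$ be a small constant.

**Certifying the unchanged majority vote:** Condition (3) follows from $1+\Delta_r>(1-r/n)^{-k}$, and it implies $1+\Delta_r>(1+r/n)^k$. It can hold only for $r<(\ln2)n/k$, where these two thresholds differ by $O(1/k)$. Theorem 3(a) with $d=r$ therefore tests (3) to accuracy $\gamma+O(1/k)$, using $\mathrm{poly}(1/\gamma)\ln(c|\mathcal D_e|/\alpha)$ base classifiers.

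**The necessary number of base classifiers:** A *certifier* for a possibly randomized rule $\mathcal H$ calls $\mathcal A$ on adaptively chosen lists of $k$ training examples. It then outputs a label or abstains. We require two properties for all learners and datasets.

- *Soundness:* With probability at most $1/4$, it outputs a label $l$ for which some $\mathcal D'\in B(\mathcal D,r)$ has $\Pr(\mathcal H(\mathcal D',\mathbf x)=l)\le1/2$.
- *Completeness:* If $\Delta_{2r}(\mathcal D,l)\ge1/2$, it outputs $l$ with probability at least $3/4$.

In the range of Theorem 3, CERTIFY has both properties with $d=2r$, $\gamma=1/6$ and $\alpha=1/4$.

**Theorem 4 (Tightness of the Ensemble Size).** *Let $\mathcal D$ consist of $n$ distinct examples, let $k,r<n/4$, and let $\mathcal A$ be any learner. Suppose a certifier is sound and complete on datasets of size $n$, and outputs $l$ on $(\mathcal A,\mathcal D,\mathbf x)$ with probability at least $3/4$ using at most $N$ calls. Then*

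$$
N\ge\tfrac12(1-2r/n)^{-k(1-4k/n)}.
$$

Under the assumptions of Theorem 3 with $d=2r$, this bound is $\Omega((1-2r/n)^{-k})$. Solving the two bounds for $r$, with $\gamma,\alpha,c$ and $|\mathcal D_e|$ fixed, gives (1) and the optimality of its second term.

## 4 Comparison on Score-Averaging Learners

We compare the certificates analytically on two-label learners that predict label 1 exactly when $\sum_{z\in\omega}s(z)>0$. Kernel rules have this form. We place no bound on the scores of poisoned examples, so a single one may decide a base classifier's vote.

**Corollary 1.** *Suppose the scores on $\mathcal D$ lie in $[-1,1]$, with mean $a/\sqrt k$ and variance $\sigma^2$ for fixed $a,\sigma>0$. Let $k\to\infty$ and $n/k\to\infty$. Put $\Delta=2\Phi(a/\sigma)-1$, where $\Phi$ is the standard normal distribution function. Up to factors $1+o(1)$, the certified sizes are as follows.*

| Certificate | Certified poisoning size |
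|---|---|
| Jia et al., condition (2) | $\frac nk\ln\frac1{1-\Delta/2}$ |
| Majority vote, condition (3) | $\frac nk\ln(1+\Delta)$ |
| CERTIFY, for $1\ll\ln N\ll\min\{\sqrt k,n/k\}$ | $\frac n{2k}\ln N$ |
| Filtered vote, condition (4) | at least $\frac{an}{8\sqrt k}$ |

For a 60–40 vote, the first two rows are $0.105\,n/k$ and $0.182\,n/k$. The last two rows exceed, by an unbounded factor, every certificate based on label probabilities alone (Remark 2). By Theorem 4, reaching the last row by sampling takes $\exp(\Omega(\sqrt k))$ base classifiers.

## 5 Related Work

Chen et al. (2020) extended the certificate of Jia et al. to other sampling schemes, and Chen et al. (2022) certified many predictions jointly. Zhang et al. (2022) and Rose and Oprea (2026) combine subsampling with noise, which helps when poisoned examples stay close to clean ones. The closest predecessor of Theorem 1(a) is due to Wang et al. (2022). Their certificate uses the votes conditioned on each single example or block, and their base classifiers are also trained on overlapping unions of blocks. It remains $O(n/k)$. Mohapatra et al. (2020) used information beyond label probabilities for test-time smoothing.

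The intersection argument in Theorem 1(b) comes from Steinhardt et al. (2018). Stability under deletions also underlies private black-box evaluation (Linder et al., 2025). In that setting, Steinke and Steinke (2026) reduce the number of evaluations with covering designs, and prove a lower bound by a covering argument related to that of Theorem 4. Their accuracy analysis needs all evaluations to be correct, whereas nearly half of our clean votes may be wrong.

Lemma 1 below is related to subsampling theorems for dense constraint satisfaction (Alon et al., 2003; Bernasconi et al., 2026) and to the equivalence of adaptive and oblivious adversaries (Blanc and Valiant, 2025). It uses the entropy and conditioning method of Raghavendra and Tan (2012) and Brandão and Harrow (2013). The general subsampling results allow polynomial overhead in the arity $t$. The sharp constant in (1) needs a much smaller overhead, which we obtain from the small deletion rate.

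## 6 Conclusion

The robustness that bagging can certify on an instance is governed by its deletion margin and by the logarithm of the ensemble size. Our results are theoretical, and we have not run experiments. The filtered vote needs the budget $r$ in advance, the constants in Theorem 3 are far from practical, and our bound on the aggregation time is quasi-polynomial in $N$. Finding practical pool sizes and faster aggregation remains open.

## A Proof of Theorem 1

Let $\emptyset\ne S\subseteq T$, with repeated examples treated as separate copies. A subsample of $T$ lies in $S$ with probability $\theta=(|S|/|T|)^k$, and is then a uniform subsample of $S$. Therefore

$$
|G_{lj}(T)-\theta G_{lj}(S)|\le1-\theta. \tag{5}
$$

For $\mathcal D'\in B(\mathcal D,r)$, put $\mathcal I=\mathcal D\cap\mathcal D'$. Then $|\mathcal I|\ge n-r$ and $|\mathcal I|\ge|\mathcal D'|-r$.

**Part (a):** By (5) and (3), every $j\ne l$ satisfies

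$$
G_{lj}(\mathcal D')\ge(1+r/|\mathcal I|)^{-k}(1+G_l(\mathcal I))-1>0.
$$

**Part (b):** Deleting at most $r$ examples from $\mathcal I$ leaves at least $n-2r$ examples of $\mathcal D$. So $\Delta_r(\mathcal I,l)>0$, and $\mathcal D'$ supports $l$.

Suppose $T$ and $T'$ witness support for distinct labels $l$ and $j$. Then $T\cap T'$ arises from each by at most $r$ deletions. Both $G_l(T\cap T')$ and $G_j(T\cap T')$ would be positive, which is impossible.

**Part (c):** Assume (2), and put $\theta_0=(1-r/n)^k$. For $|S|\ge n-r$, inequality (5) gives

$$
1-G_l(S)\le(1-G_l(\mathcal D))/\theta_0<2-1/\theta_0.
$$

Thus $1+G_l(S)>1/\theta_0\ge(1+r/|S|)^k$, which is (3).

Now assume (3). Every subset of size at least $n-r$ has $G_l>0$. Every subset $T$ of size $n-r$ has $(n-r)^k(1+G_l(T))>n^k$, which forces $2r<n$. If $n-2r\le|S|<n-r$, choose such a $T$ containing $S$. By (5) and the convexity of $y\mapsto y^k$,

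$$
|S|^kG_{lj}(S)\ge(n-r)^k(G_{lj}(T)-1)+|S|^k>n^k-2(n-r)^k+(n-2r)^k\ge0.
$$

This proves (4). ∎

## B Proof of Theorem 2

Choose an example $z\notin\mathcal D$. Let $\mathcal A^*_j$ predict $j$ on lists that contain $z$, and follow $\mathcal A$ on all other lists. It is an extension of $\mathcal A$.

**Part (a):** Choose $S$ and $j\neq l$ with $|S|\ge n-r$ and $1+G_{lj}(S)\le(1+r/|S|)^k$. Let $\mathcal D'$ consist of $S$ and $r$ copies of $z$. Then $\mathcal D'\in B(\mathcal D,r)$, and under $\mathcal A_j^*$,

$$
G_{lj}(\mathcal D')=(1+r/|S|)^{-k}(1+G_{lj}(S))-1\le0.
$$

**Part (b):** Use $\mathcal A_j^*$, and let $\mathcal D''$ consist of $S$ and $2r$ copies of $z$. Among the subsamples of $\mathcal D''$, only those inside $S$ can vote against $j$. So every $T\subseteq\mathcal D''$ with $|T|\ge|S|$ and every $i\ne j$ satisfy

$$
|T|^k(1-G_{ji}(T))\le|S|^k(1-G_{ji}(S))<|T|^k.
$$

Hence $\Delta_{2r}(\mathcal D'',j)>0$, and $\mathcal H$ predicts $j$ throughout $B(\mathcal D'',r)$.

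Form $\mathcal D'$ from $\mathcal D$ by deleting $\min\{r,n-|S|\}$ members of $\mathcal D\setminus S$ and inserting $r$ copies of $z$. It lies in both $B(\mathcal D,r)$ and $B(\mathcal D'',r)$. ∎

## C Proof of Theorem 3

We must show that deleting blocks after seeing a pool is hardly more harmful than deleting examples from $\mathcal D$ beforehand. Lemma 1 replaces deletions from the pool by a reweighting of the block distribution. Lemma 2 replaces that by a reweighting of examples. Lemma 3 rounds the weights to a subset.

Identify $\mathcal D$ with $[n]$, and let $u$ be uniform on it. Inequalities between distributions are pointwise. Entropies are in nats, and all implicit constants are absolute.

Let $Q$ be a distribution on a finite set, and let $F$ be a $[-1,1]$-valued function of $t$ elements of that set. Define

$$
\Psi(\beta)=\min\{\mathbb E_{\nu^t}F:\ \nu\text{ a distribution with }\nu\le Q/(1-\beta)\}.
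$$

For independent $Z_1,\dots,Z_M\sim Q$, let $U(T)$ be the average of $F(Z_{i_1},\dots,Z_{i_t})$ over tuples of distinct indices in $T$.

**Lemma 1.** *Let $M=J^2m$ for integers $J\ge2$ and $m\ge t$. Let $0<\beta\le1/2$ with $\beta M$ an integer, and let $\eta$ be the binary entropy of $\beta$. Then $V=\min_{|T|\ge(1-\beta)M}U(T)$ satisfies*

$$
\mathbb EV\ge\Psi(\beta)-O\Big(\frac tm+\frac{1+m\eta}{\sqrt J}\Big).
$$

*Proof.* Each $U(T)$ is an average of $U$ over the subsets of $T$ of size $(1-\beta)M$. So the minimum is attained at that size. Choose such a minimizer $T$ uniformly at random. Put $\xi_i=\mathbb I(i\notin T)$ and $Y_i=(Z_i,\xi_i)$. The sequence $(Y_i)$ is exchangeable, and $H(\xi_i)=\eta$.

*Finding a nearly independent window.* By exchangeability, $H_i=H(Y_{i+1}\mid Y_{\le i})$ is nonincreasing in $i$. Also $H_0\le H(Q)+\eta$, and

$$
(M-i)H(Z_{i+1}\mid Y_{\le i})\ge H(Z_{>i}\mid Y_{\le i})\ge(M-i)H(Q)-i\eta.
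$$

For $i\le Jm=M/J$, this gives $I(Z_{i+1};Y_{\le i})\le2\eta/J$. In particular, $H_{Jm}\ge H(Q)-\eta$. Hence some $s\in\{0,m,\dots,(J-1)m\}$ has $H_s-H_{s+m}\le2\eta/J$.

Given $Y_{\le s}$, let $\mathcal W$ be the law of the window $(Y_{s+1},\dots,Y_{s+m})$, and let $P$ be its common marginal. Define $\tilde P(z,\xi)=Q(z)P(\xi\mid z)$, choosing the conditional arbitrarily where $P(z)=0$. Put $\kappa=\mathrm{KL}(P\|\tilde P)$. Then $\mathbb E\kappa=I(Z_{s+1};Y_{\le s})\le2\eta/J$, and

$$
\mathbb E\,\mathrm{KL}(\mathcal W\|\tilde P^m)=\sum_{i=0}^{m-1}(H_s-H_{s+i})+m\,\mathbb E\kappa\le4m\eta/J.
$$

*Restoring the deletion rate.* We have $P(\xi=1)\le\beta M/(M-s)\le\beta(1+2/J)$. Since KL divergence dominates squared Hellinger distance,

$$
\sqrt{\tilde P(\xi=1)}\le\sqrt{P(\xi=1)}+\sqrt\kappa.
$$

Together with $\beta\le\eta$, this gives $\mathbb E(\tilde P(\xi=1)-\beta)_+=O(\eta/\sqrt J)$.

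Move this excess mass from $\xi=1$ to $\xi=0$ without changing $z$. The resulting law $\hat P$ has $Z$-marginal $Q$ and $\hat P(\xi=1)\le\beta$. By Pinsker's inequality and the triangle inequality,

$$
\mathbb E\,\mathrm{TV}(\mathcal W,\hat P^m)\le\sqrt{2m\eta/J}+O(m\eta/\sqrt J). \tag{6}
$$

*Comparing the two laws.* Let $\Gamma$ be $F$ evaluated at the first $t$ entries of the window that have $\xi=0$. Set $\Gamma=-1$ if there are fewer than $t$.

Under the true law, condition on the whole vector $\xi$. By exchangeability, $F$ has conditional mean $\mathbb E[V\mid\xi]=\mathbb EV$ at every tuple of distinct indices in $T$. So $\mathbb E\Gamma\le\mathbb EV$.

Under $\hat P^m$, the retained entries are independent with law $\hat P(\cdot\mid\xi=0)\le Q/(1-\beta)$. The waiting time for $t$ of them has mean at most $2t$, so it exceeds $m$ with probability at most $2t/m$. Thus $\Gamma$ has mean at least $\Psi(\beta)-4t/m$. Now apply (6). ∎

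**Lemma 2.** *Let $F:[n]^{tq}\to[-1,1]$ be symmetric, and let $0<\beta\le1/4$. For every distribution $\nu\le u^q/(1-\beta)$ there is a distribution $\pi\le u/(1-\beta/q)$ with*

$$
|\mathbb E_{\nu^t}F-\mathbb E_{\pi^{tq}}F|=O(e^{3t\beta}t^{-1/20}).
$$

*Proof.* Since $F$ is symmetric, we may assume that $\nu$ is symmetric. Norms and unmarked expectations refer to products of $u$. We use the Hoeffding decomposition, whose orthogonal components are indexed by sets of coordinates.

*Only the degree-one part matters.* Write the density of $\nu$ as $1+\phi$. Then $\mathbb E\phi=0$ and $\|\phi\|^2\le2\beta$. Let $\phi_1$ be the degree-one part of $\phi$, and put $\Lambda=2t\beta$. For blocks $Z_1,\dots,Z_t$, expand

$$
\prod_i(1+\phi(Z_i))-\prod_i(1+\phi_1(Z_i))=\sum_{a\ge1}E_a,
$$

where $E_a$ collects the terms that involve exactly $a$ blocks. Orthogonality gives $\|E_a\|^2\le\binom ta(2\beta)^a\le\Lambda^a/a!$.

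Each component of $E_a$ is indexed by a set of more than $a$ coordinates that meets only $a$ blocks. Among sets of any fixed size, these form a fraction at most $\binom{a+1}2/t\le a^2/t$. Indeed, when a random set is drawn one element at a time, two of its first $a+1$ elements must share a block.

By symmetry, components of $F$ indexed by sets of equal size have equal norms. Hence $|\langle F,E_a\rangle|\le a\,t^{-1/2}\sqrt{\Lambda^a/a!}$. By Cauchy–Schwarz and $\sum_aa^22^{-a}=6$, these bounds sum to at most $\sqrt6\,e^\Lambda t^{-1/2}$.

Let $\nu'\le u^q/(1-\beta)$ be another distribution, with density $1+\psi$. Telescoping each tensor power gives

$$
\Big\|\prod_i(1+\phi_1(Z_i))-\prod_i(1+\psi_1(Z_i))\Big\|^2
\le\sum_{a\ge1}\binom ta a^2(2\beta)^{a-1}\|\phi_1-\psi_1\|^2
\le te^{2\Lambda}\|\phi_1-\psi_1\|^2.
$$

Consequently,

$$
|\mathbb E_{\nu^t}F-\mathbb E_{\nu'^t}F|\le e^{2t\beta}\big(5t^{-1/2}+\sqrt t\,\|\phi_1-\psi_1\|\big). \tag{7}
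$$

*Constructing $\pi$.* Write $1+\phi=(1-g)/(1-\beta)$, so that $0\le g\le1$ and $\mathbb Eg=\beta$. For a block $(z_1,\dots,z_q)$, put $v(z)=\mathbb E[g\mid z_1=z]-\beta$. Then

$$
\phi_1=-\frac{\sum_iv(z_i)}{1-\beta},\qquad q\|v\|^2\le\operatorname{Var}g\le\beta.
$$

Set $\tau=\beta^{1/5}$, $A=\{v>\tau\}$, $w=v\mathbb I_A/(1+\tau)$ and $v_0=v\mathbb I_{A^c}$. Note that $q\,u(A)\le\beta/\tau^2$.

Let $X$ count the entries of a block that lie in $A$. Since $gX\le g+\binom X2$,

$$
q\,\mathbb E[v\mathbb I_A]\le\mathbb E[gX]\le\beta+\beta^2/\tau^4=\beta(1+\tau).
$$

So $\bar w=\mathbb Ew\le\beta/q$. The distribution $\pi=(1-w)u/(1-\bar w)$ therefore satisfies $\pi\le u/(1-\beta/q)$ and $\pi^q\le u^q/(1-\beta)$. For $\nu'=\pi^q$, we have $\psi_1=-\sum_i(w(z_i)-\bar w)/(1-\bar w)$.

*Bounding the remainder.* Let $\Sigma=\sum_i(v_0(z_i)-\mathbb Ev_0)$. Since $|v_0|\le\tau$, we have $\mathbb E\Sigma^4\le3\beta^2+4\tau^2\beta\le7\tau^2\beta$. By Hölder's inequality,

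$$
q\|v_0\|^2=\mathbb E[g\Sigma]\le\beta^{3/4}(7\tau^2\beta)^{1/4}\le2\beta\sqrt\tau.
$$

Now $v=v_0+(1+\tau)w$, and centering does not increase norms. Hence

$$
\|\phi_1-\psi_1\|\le\sqrt q\,\Big\|\frac v{1-\beta}-\frac w{1-\bar w}\Big\|
=O\big(\sqrt q\|v_0\|+\tau\sqrt q\|w\|\big)=O(\beta^{11/20}).
$$

Substitute this into (7), and use $\sqrt t\,\beta^{11/20}=(t\beta)^{11/20}t^{-1/20}\le e^{t\beta}t^{-1/20}$. ∎

**Lemma 3.** *Let $f:[n]^k\to[-1,1]$, $1\le d\le n/4$ and $k\sqrt d\le n$. Write $u_S$ for the uniform distribution on $S$. Every distribution $\pi\le u/(1-d/n)$ satisfies*

$$
\mathbb E_{\pi^k}f\ge\min_{|S|\ge n-d}\mathbb E_{u_S^k}f-O(k\sqrt d/n).
$$

*Proof.* Put $m=n-d$, $g=(1-f)/2$ and $g^*=\max_{|S|\ge m}\mathbb E_{u_S^k}g$. Every set $S$ satisfies $\sum_{\omega\in S^k}g(\omega)\le g^*\max\{|S|,m\}^k$, because a smaller set can be enlarged to size $m$.

Include each $i$ in $S$ independently with probability $m\pi(i)\le1$. Then $\Pr(\omega\in S^k)\ge m^k\pi^k(\omega)$ for every list $\omega$. Taking expectations,

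$$
\mathbb E_{\pi^k}g\le g^*\,\mathbb E\max\{1,e^Y\},\qquad Y=k(|S|-m)/m.
$$

The count $n-|S|$ is a sum of independent indicators with mean $d$. Its Chernoff lower tail gives $\Pr(Y\ge y)\le e^{-y^2/(2\sigma^2)}$ for $y\ge0$, where $\sigma=k\sqrt d/m\le4/3$. Hence

$$
\mathbb E\max\{1,e^Y\}\le1+\int_0^\infty e^{y-y^2/(2\sigma^2)}\,dy=1+O(\sigma).\qquad∎
$$

We now prove the theorem.

**Choosing the parameters:** Put $\epsilon=\gamma/C$, $\delta=d/n$ and $\lambda=k\delta$, so that $L=\lceil(2+\lambda)/\epsilon\rceil$. Set

$$
t_0=(e^{6\lambda}/\epsilon)^{20},\quad q=\max\{1,\lfloor k/t_0\rfloor\},\quad t=\lceil k/q\rceil,\quad\beta=q\delta,\quad M=tL^{17},
$$

$$
b=\lceil M(\beta/2+\epsilon/t)\rceil,\quad N_0=\lceil(1-\delta)^{-k}L^{22}\rceil,\quad K=\lceil18\gamma^{-2}\ln(2c^2|\mathcal D_e|/\alpha)\rceil.
$$

For large $C$, these choices have the following properties.

- We have $t\le2t_0$ and $t\beta\le2\lambda$. Hence $\ln M=O(L)$ and $b=O(L^{18})$.
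- If $q>1$, then $t\ge t_0$, $\beta\le\lambda/t_0$ and $t\beta\le\lambda+\beta$. In all cases $\beta\le1/4$.
- The rate $\beta'=2b/M$ satisfies $\beta+2\epsilon/t\le\beta'\le\beta+4\epsilon/t\le1/2$.

Chebyshev's inequality also gives

$$
\max\big\{\Pr(\mathrm{Bin}(M,\beta/2)>b),\ \Pr(\mathrm{Bin}(M,\beta)>2b)\big\}\le\frac{t\beta}{2\epsilon^2L^{17}}\le\epsilon. \tag{8}
$$

Fix $\mathbf x$ and $l\ne j$. Define

$$
f(\omega)=\Pr(\mathcal A(\omega,\mathbf x)=l)-\Pr(\mathcal A(\omega,\mathbf x)=j),\qquad \mu_{lj}=\min_{|S|\ge n-d}G_{lj}(S).
$$

Then $\Delta_d(\mathcal D,l)=\min_{j\ne l}\mu_{lj}$. Let $F$ be the expectation of $f$ on the first $k$ entries of a random shuffle of $t$ blocks. It is symmetric, and $\mathbb E_{\pi^{tq}}F=\mathbb E_{\pi^k}f$ for every $\pi$. Define $U$ and $\Psi$ with $Q=u^q$, and let $V=\min_{|T|\ge M-2b}U(T)$.

**Deriving an upper bound on $\mathbb EV$:** Let $S$ attain $\mu_{lj}$, and let $T$ index the blocks that lie entirely in $S$. A block fails to do so with probability at most $\beta$. By (8), $|T|\ge M-2b$ with probability at least $1-\epsilon$. Given such a $T$, its blocks are independent with law $u_S^q$, so $U(T)$ has mean $\mu_{lj}$. Thus $\mathbb EV\le\mu_{lj}+2\epsilon$.

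**Deriving a lower bound on $\mathbb EV$:** Apply Lemma 1 at rate $\beta'$, with $m=tL$ and $J=L^8$. Here $m\eta\le Lt\beta'\ln(e/\beta')=O(L^3)$. Therefore $\mathbb EV\ge\Psi(\beta')-O(\epsilon)$.

Given $\nu'\le Q/(1-\beta')$, add mass $\beta'-\beta$ to $(1-\beta')\nu'$ while staying below $Q$, and normalize. The result is at most $Q/(1-\beta)$, and is within total variation distance $2(\beta'-\beta)$ of $\nu'$. Since $t(\beta'-\beta)\le4\epsilon$, we get $\Psi(\beta')\ge\Psi(\beta)-O(\epsilon)$.

If $q>1$, the error in Lemma 2 is $O(e^{6\lambda}t_0^{-1/20})=O(\epsilon)$. If $q=1$, that lemma is not needed. In both cases, Lemma 3 then yields

$$
\Psi(\beta)\ge\min_{\pi\le u/(1-\delta)}\mathbb E_{\pi^k}f-O(\epsilon)\ge\mu_{lj}-O(\epsilon).
$$

**Using finitely many base classifiers:** Condition on the pool, and fix $T$ with $|T|\ge M-2b$. A base classifier uses only blocks of $T$ with probability at least

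$$
\Big(1-\frac{2b}{M-t}\Big)^t\ge(1-\beta-5\epsilon/t)^t\ge\tfrac12(1-\beta)^t=\Omega\big((1-\delta)^k\big).
$$

The last step is immediate for $q=1$. For $q>1$, it follows from $(1-\beta)^t\ge e^{-t\beta-t\beta^2}\ge e^{-\lambda-1}$.

Given that a base classifier uses only blocks of $T$, its signed vote has mean $U(T)$. By the Chernoff and Hoeffding bounds, $|\hat U_{lj}(T)-U(T)|>\epsilon$ has probability at most $3e^{-\Omega(L^{20})}$. There are at most $(M+1)^{2b}=e^{O(L^{19})}$ sets $T$. For large $C$, a union bound gives $|\hat V_{lj}-V|\le\epsilon$ with probability at least $1-\epsilon$. Altogether,

$$
|\mathbb E\hat V_{lj}-\mu_{lj}|=O(\epsilon). \tag{9}
$$

**Passing to a poisoned dataset:** Let $\mathcal D'\in B(\mathcal D,\lfloor d/2\rfloor)$. The uniform distributions on $\mathcal D$ and $\mathcal D'$ have total variation distance at most

$$
1-\frac{|\mathcal D\cap\mathcal D'|}{\max\{|\mathcal D|,|\mathcal D'|\}}\le\frac\delta2.
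$$

Couple the two pools draw by draw. Use the same block choices, shuffles and learner randomness in both runs. Blocks then differ independently, each with probability at most $\beta/2$. By (8), the set $R$ of differing blocks has size at most $b$ with probability at least $1-\epsilon$.

Base classifiers that avoid $R$ are identical in the two runs. On this event, choosing $R$ in the outer maximum shows that the poisoned score satisfies $\hat W'_{lj}\ge\hat V_{lj}$. Hence

$$
\mathbb E\hat W'_{lj}\ge\mu_{lj}-O(\epsilon). \tag{10}
$$

We also always have $\hat W'_{lj}+\hat W'_{jl}\le0$. To see this, use the outer maximizer of each score in the inner minimum of the other. Both scores are then bounded at the same set $T$, where $\hat U'_{lj}(T)=-\hat U'_{jl}(T)$.

**Averaging over pools:** Choose $C$ so that the errors in (9) and (10) are at most $\gamma/3$. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ all averages $\bar V_{lj}$, over all testing examples, are within $\gamma/3$ of their means. This proves (a).

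The same bound applies to the averages $\bar W'_{lj}$. On that event, $\Delta_d(\mathcal D,l)\ge\gamma$ implies $\bar W'_{lj}>0>\bar W'_{jl}$ for all $j\ne l$. The prediction is then $l$, which proves (b).

Finally, $N=KN_0$ has the stated size. Enumerating all pairs $R,R'$ takes time $e^{O(L^{19})}$ per pool and pair of labels, because $M$ and $N_0$ are $e^{O(L)}$. ∎

## D Proof of Theorem 4

Call a list *rich* if it has at least $k'=k-4k^2/n$ distinct entries. A subsample from at least $n/2$ distinct examples has at most $k^2/n$ repeats in expectation. By Markov's inequality, it is rich with probability at least $3/4$.

Fix $j\ne l$ and a set $\mathcal E$ of $2r$ new examples. For $\mathcal I\subseteq\mathcal D$ of size $n-2r$, let $\mathcal A_{\mathcal I}$ predict $j$ on rich lists from $\mathcal I\cup\mathcal E$, and follow $\mathcal A$ elsewhere. This learner has $\Delta_{2r}(\mathcal I\cup\mathcal E,j)\ge1/2$.

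By completeness, the certifier outputs $j$ on $(\mathcal A_{\mathcal I},\mathcal I\cup\mathcal E)$ with probability at least $3/4$. By soundness, $\mathcal H$ must then predict $j$ with probability above $1/2$ throughout $B(\mathcal I\cup\mathcal E,r)$. That ball meets $B(\mathcal D,r)$. By soundness again, the certifier outputs $l$ on $(\mathcal A_{\mathcal I},\mathcal D)$ with probability at most $1/4$.

The runs on $(\mathcal A,\mathcal D)$ and $(\mathcal A_{\mathcal I},\mathcal D)$ can be coupled to agree until a rich list from $\mathcal I$ is queried. So for every $\mathcal I$, the first run makes such a query with probability at least $1/2$. That run does not depend on $\mathcal I$, and a fixed rich list lies in a uniformly random $\mathcal I$ with probability at most $(1-2r/n)^{k'}$. Averaging over $\mathcal I$ gives $N(1-2r/n)^{k'}\ge1/2$. ∎

## E Proof of Corollary 1

Deleting at most a fraction $\delta$ of $\mathcal D$ changes the mean score by at most $2\delta$ and the variance by $O(\delta)$. Let $\mu_S$ and $\sigma_S^2$ be the mean and variance on the remaining set $S$. For $\delta=o(1)$, the Berry–Esseen theorem gives, uniformly in $S$,

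$$
G_1(S)=2\Phi(\sqrt k\,\mu_S/\sigma_S)-1+o(1).
$$

Conditions (2) and (3) both force $r=O(n/k)$. In that range $G_1(S)=\Delta+o(1)$, and solving the two conditions gives the first two rows of the table.

If $r\le an/(8\sqrt k)$, every $S$ with $|S|\ge n-2r$ has $\mu_S\ge a/(2\sqrt k)$. Hence

$$
\Delta_{2r}(\mathcal D,1)\ge2\Phi\big(a/(2\sigma)\big)-1-o(1),
$$

which is bounded away from zero. Theorem 1(b) gives the last row. Theorem 3, with a sufficiently small fixed $\gamma$ and fixed $\alpha$ and $|\mathcal D_e|$, gives the third. ∎
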